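\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float,enumitem,algorithm,algorithmic,microtype}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\rr}{\mathbb R}
\newcommand{\bB}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Accelerated first-order methods for convex optimization\\ governed by the curvature at a solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

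\begin{abstract}
Accelerated methods solve smooth convex problems to accuracy $\eps$ with $\cO(R\sqrt{L/\eps})$ gradient evaluations, where $R$ bounds the distance to a solution and $L$ bounds the curvature on a region containing the whole trajectory. We ask whether $L$ can be replaced by the norm of the Hessian \emph{at a single solution}, and show that the answer depends on whether the method may use randomness. For twice continuously differentiable convex functions, possibly with a proximal term, we give a randomized method that attains $\cO(R\sqrt{L/\eps})$ with this pointwise $L$. Its only further cost is an additive term that is independent of $\eps$ and polylogarithmic in the dimension. No deterministic method has such a guarantee. If the Hessian is $M$-Lipschitz, $MR/L$ is large and $\eps$ is small, the optimal deterministic complexity in high dimension is $\Theta((MR/L)^{1/5}R\sqrt{L/\eps})$, and we prove both the upper and the lower bound. Randomization therefore gives a polynomial speedup in smooth convex minimization with exact gradients. On convex functions whose Hessian is H\"older continuous of order $\nu\in(0,1)$ and vanishes at a solution, it strictly improves the exponent of $\eps$.
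\end{abstract}

\section{Introduction}

This paper concerns the composite convex problem
\begin{equation}\label{prob}
F^*=\min_x\ \{F(x)\coloneqq f(x)+P(x)\},
\end{equation}
in which $P$ is known and $f$ is accessed through an oracle returning $f(x)$ and $\nabla f(x)$. The gradient need not be globally Lipschitz continuous. We work under the following assumption.

\begin{ass}\label{ass}
\begin{enumerate}[label=(\alph*)]
\item The functions $f,P:\rr^n\to(-\infty,\infty]$ are proper, closed and convex. A point $x^0\in\dom(P)$ and a number $R>0$ are given, and \eqref{prob} has a solution $x^*$ with $\|x^*-x^0\|\le R$.
\item The function $f$ is twice continuously differentiable on a neighborhood of the closed ball with center $x^0$ and radius $3R$. On this ball, $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$, where $\omega$ is continuous, concave and nondecreasing with $\omega(0)=0$.
\item $\|\nabla^2f(x^*)\|\le L$, where $L>0$.
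\end{enumerate}
\end{ass}

By uniform continuity, every twice continuously differentiable function on $\rr^n$ satisfies (b) with some $\omega$. Condition (c) concerns one point only. If there are many solutions within distance $R$, then $x^*$ may be the flattest of them. We measure the variation of the Hessian by
\begin{equation}\label{def-K}
K=R/\rho,\qquad\text{where}\quad \rho=\max\{t\in(0,R]:\ \omega(t)\le L\}.
\end{equation}
For an $M$-Lipschitz Hessian, that is, for $\omega(t)=Mt$, we have $K=\max\{1,MR/L\}$.

The classical analysis of accelerated proximal gradient (APG) methods \cite{AT06,Nes83,Tse08} uses a global Lipschitz constant of $\nabla f$. Lu and Mei \cite{LM23} showed that local Lipschitz continuity suffices for the complexity $\cO(\eps^{-1/2})$, and Suh and Ma \cite{SM25} obtained this order for locally smooth functions without a line search. The constant in these results is a Lipschitz constant on a bounded set containing all iterates. For a Lipschitz Hessian it can be of order $L+MR$, which gives the bound $\cO(K^{1/2}R\sqrt{L/\eps})$. This leaves open how local the constant can be made.

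Several lines of work shrink the relevant region. Generalized smoothness bounds the Hessian at every point by a function of the gradient norm or of the objective gap \cite{LQTRJ23,Lob26,RFGS26}, and glocal smoothness \cite{FMVS25} assumes an improved Lipschitz constant on a sublevel set. These hypotheses control the curvature at \emph{all} nearly optimal points. Assumption~\ref{ass}(c) does not, because without a growth condition such points can be far from $x^*$. At the other extreme, one may assume only a quadratic upper bound on $f$ around the solutions. This gives the complexity $\cO(LR^2/\eps)$ \cite{Gri19}, and Goujaud, Taylor and Dieuleveut \cite{GTD22} proved that it cannot be improved on that class, which contains nonsmooth functions. Rates faster than $\cO(k^{-2})$ after $k$ steps are known for certain quartic problems \cite{DN23}, but they rely on homogeneity.

It turns out that the answer depends on randomness. This is unexpected, since the classical lower bounds for convex optimization largely survive randomization \cite{NY83}. They do so even for quadratics \cite{Sim18}, and for higher-order methods on functions with bounded curvature and Lipschitz higher derivatives \cite{Dorn26}. Randomization is known to help for finite sums \cite{WS16}, where a query reveals only one summand. We know of no earlier polynomial separation for smooth convex minimization with the exact full gradient.

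Our results are the following.
\begin{itemize}
\item We give a randomized APG method that solves \eqref{prob} to accuracy $\eps$, with probability at least $1-p$, in
\[
\cO\big(R\sqrt{L/\eps}+K^2\log^2(2nK/p)\big)
\]
oracle calls (Theorem~\ref{thm:rand}). The leading term depends on $f$ only through its Hessian at $x^*$.
\item For a Lipschitz Hessian we give a deterministic APG method that uses $\cO(K^{1/5}R\sqrt{L/\eps}+K^4)$ calls, and we prove that its leading term is optimal among deterministic methods (Theorems~\ref{thm:det} and~\ref{thm:low}). The best smoothness constant available to deterministic methods is thus of order $L^{3/5}(MR)^{2/5}$.
\item For convex functions whose Hessian is $\nu$-H\"older and vanishes at a solution, with any $\nu\in(0,1)$, we show that randomized methods achieve a smaller exponent of $1/\eps$ than all deterministic methods (Corollary~\ref{cor} and Theorem~\ref{thm:holder}).
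\end{itemize}

Several of our tools are borrowed. The accelerated step is that of \cite{AT06,Tse08}, which also underlies \cite{LM23}. We estimate curvature by the power method with a random start \cite{KW92}, implemented with gradient differences as in \cite{AZL18}. It is known from the study of sharpness in machine learning \cite{BLB23,DNL23} that gradients taken on both sides of a sharp valley produce a drift toward smaller curvature. We count our corrections as in the perceptron argument \cite{Nov62}, and our lower bounds use the standard resisting oracle \cite{CDHS20,NY83}. The new ingredients are a way to charge curvature corrections to the potential function of an accelerated method, and the construction of the hard functions.

Subsection~\ref{sec:notation} fixes notation. Section~\ref{sec:rand} presents the randomized method, and Section~\ref{sec:det} presents the deterministic method and the lower bounds. All proofs are collected in Section~\ref{sec:proof}, and Section~\ref{sec:end} discusses what remains open.

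\subsection{Notation and terminology}\label{sec:notation}

Norms of vectors are Euclidean, and norms of matrices and higher derivatives are operator norms. We write $\bB(r)$ for the closed ball of radius $r$ about the origin and $\Pi_{\bB(r)}$ for the projection onto it. We also set
\[
\prox_P(z)=\argmin_x\{P(x)+\tfrac12\|x-z\|^2\},\qquad D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
\]
The letters $c$ and $C$, and the constants hidden in $\cO$, $\Omega$ and $\Theta$, denote positive absolute constants.

As in \cite{LM23}, a point $x$ with $F(x)-F^*\le\eps$ is an \emph{$\eps$-gap solution}. Complexity means the number of oracle calls, so subproblems that involve only $P$ are not counted. A \emph{deterministic method} chooses each query, and its output, as an arbitrary function of the given parameters and the earlier replies. No span condition is imposed.

The algorithms are stated in \emph{normalized units}. Replace $f$ and $P$ by $f(x^0+\rho\,\cdot)/(L\rho^2)$ and $P(x^0+\rho\,\cdot)/(L\rho^2)$, replace $\eps$ by $\eps/(L\rho^2)$ and $\omega$ by $\omega(\rho\,\cdot)/L$, and add the indicator function of $\bB(K)$ to $P$. The point $x^*$ remains optimal, the quantity $R\sqrt{L/\eps}$ becomes $K/\sqrt\eps$, and
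\begin{equation}\label{normal}
x^0=0,\qquad x^*\in\dom(P)\subseteq\bB(K),\qquad \|\nabla^2f(x^*)\|\le1,\qquad \omega(t)\le\max\{1,t\}.
\end{equation}
The last inequality follows from concavity. For a Lipschitz Hessian it improves to $\omega(t)\le t$. The theorems are stated in the original units.

\section{A randomized accelerated proximal gradient method}\label{sec:rand}

A \emph{state} is a triple $(A,x,z)$ with $A\ge0$, $x\in\dom(P)$ and $z\in\bB(K)$. An \emph{APG step with weight $a>0$} maps it to the state $(A^+,x^+,z^+)$ given by
\begin{equation}\label{apg}
\begin{gathered}
A^+=A+a,\qquad \theta=a/A^+,\qquad y=(1-\theta)x+\theta z,\\
z^+=\prox_{aP}(z-a\nabla f(y)),\qquad x^+=(1-\theta)x+\theta z^+ .
\end{gathered}
\end{equation}
We also use pairs of gradients placed symmetrically about a point, and write
\begin{equation}\label{pair}
\bar g(y,w)=\tfrac12\big(\nabla f(y+w)+\nabla f(y-w)\big),\qquad d(y,w)=\tfrac12\big(\nabla f(y+w)-\nabla f(y-w)\big).
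\end{equation}

Our method rests on two observations. First, if the curvature at $z$ in some direction $v$ is much larger than the curvature at $x^*$, then a proximal step along $-\bar g(z,v)$ reduces the squared distance to $x^*$ by a fixed amount. This holds even if $z$ is itself optimal. Second, the convex hull of the points with small curvature and moderate objective value again consists of points with small curvature. Since $x$ and $y$ in \eqref{apg} are averages of the points $z$, it is enough to keep $z$ near this hull. The next subroutine tests a point and corrects it.

\begin{algorithm}[H]
\caption{Curvature test and correction}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE $z\in\dom(P)$ and an integer $m\ge1$.
\STATE Choose $\sigma\in(0,1]$ with $\omega(\sigma)\le2^{-m}$, and draw $v^0$ uniformly from the unit sphere.
\STATE For $i=0,\dots,m-1$, set $w^i=(\nabla f(z+\sigma v^i)-\nabla f(z))/\sigma$ and $v^{i+1}=w^i/\|w^i\|$, with $v^{i+1}=v^i$ if $w^i=0$.
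\STATE Let $\lambda=\max_i\|w^i\|$, and let $v=v^i$ for an index attaining the maximum.
\STATE Set $g=\bar g(z,v)$ if $\lambda>18$, and $g=\nabla f(z)$ otherwise.
\STATE With $h=4(\lambda+1)$, compute
\[
z^+=\argmin_{\|x-z\|\le1}\Big\{\langle g,x\rangle+P(x)+\frac h2\|x-z\|^2\Big\}.
\]
\STATE Return $z^+$, $F(z^+)$ and $\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{A randomized APG method for problem \eqref{prob}}\label{alg:rand}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$, $p\in(0,1)$, $N=\lceil\max\{K^2,K\sqrt{450/\eps}\}\rceil$, $J=84K\sqrt N$, $m=\lceil\log_2(J\sqrt n/p)\rceil$.
\STATE Starting from $0$, call Algorithm~\ref{alg:test} $\lfloor40K^2\rfloor+1$ times, each time at the previous output. Let $\widehat F$ be the least objective value returned.
\STATE Set $(A,x,z)=(0,0,0)$.
\FOR{$k=1,\dots,N$}
\IF{$k=1$ or $\|z-\hat z\|>1$}
\STATE Replace $z$ by the output of Algorithm~\ref{alg:test} at $z$. Repeat this until a call returns $\lambda\le18$ and $F(z)\le\widehat F+1$. Then set $\hat z=z$.
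\ENDIF
\STATE Update $(A,x,z)$ by an APG step with weight $a_k=k(k+1)/(300N)$.
\ENDFOR
\STATE Output $x$. (If a call would bring the number of calls of Algorithm~\ref{alg:test} above $J$, stop instead and output $0$.)
\end{algorithmic}
\end{algorithm}

\begin{rem}
(i) Algorithm~\ref{alg:rand} stores a fixed number of vectors and never forms a Hessian. Each subproblem minimizes $P$ plus a spherical quadratic over a ball or an intersection of two balls.

(ii) In the original units, the weights $a_k$ are proportional to $1/L$. They are never reduced by backtracking. When the method meets large curvature, it moves $z$ and keeps its step size.
\end{rem}

The complexity of Algorithm~\ref{alg:rand} is given by the next theorem. It and its corollary are proved in Subsection~\ref{sec:proof1}.

\begin{thm}\label{thm:rand}
Let Assumption~\ref{ass} hold, and let $K$ be given by \eqref{def-K}. Then Algorithm~\ref{alg:rand} makes
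\begin{equation}\label{rand-bound}
\cO\left(R\sqrt{\frac L\eps}+K^2\log^2\frac{2nK}{p}\right)
\end{equation}
oracle calls, and with probability at least $1-p$ its output is an $\eps$-gap solution of \eqref{prob}.
\end{thm}

For a H\"older continuous Hessian, the curvature at the solution need not be known.

\begin{cor}\label{cor}
Let Assumption~\ref{ass}(a),(b) hold with $\omega(t)=Mt^\nu$, $\nu\in(0,1]$, and suppose that $Q\coloneqq MR^{2+\nu}/\eps\ge1$. There is a randomized method, using no bound on $\nabla^2f(x^*)$, whose best point after
\[
\cO\left(R\sqrt{\frac{\|\nabla^2f(x^*)\|}{\eps}}+Q^{\frac2{4+\nu}}\log^2\frac{2nQ}p\right)
\]
oracle calls is an $\eps$-gap solution of \eqref{prob} with probability at least $1-p$.
\end{cor}

\begin{rem}
Convex quadratics satisfy Assumption~\ref{ass}(b) for every $\omega$. In sufficiently high dimension they already require $\Omega(R\sqrt{L/\eps})$ calls from randomized methods \cite[Theorem 2.1]{Sim18}. The first term of \eqref{rand-bound} is thus the worst-case cost of a quadratic whose Hessian has norm $L$.
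\end{rem}

\section{Optimal complexity of deterministic methods}\label{sec:det}

\subsection{A deterministic APG method for problem \eqref{prob} with Lipschitz Hessian}\label{sec:det1}

The method of this subsection learns of large curvature only when a step fails the usual descent test. It then corrects an average of the recent states and restarts the weights, while keeping most of their accumulated sum $A$. The steps between two restarts form an \emph{epoch}. Within an epoch we index the states by subscripts.

\begin{algorithm}[H]
\caption{A deterministic APG method for problem \eqref{prob}}\label{alg:det}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$.
\STATE From the state $(0,0,0)$, take APG steps with weights $i/(8K)$, $i=1,\dots,\lceil4K^4\rceil$.
\STATE Begin an epoch: call the current state $(A_0,x_0,z_0)$ and set $i=0$.
\STATE If $A_i\ge K^2/\eps$, stop and output $x_i$. Otherwise compute a trial APG step \eqref{apg} from $(A_i,x_i,z_i)$ with weight $a_{i+1}=(i+1)/48$.
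\STATE If $2A^+D_f(x^+,y)\le\|z^+-z_i\|^2$, accept the trial state as $(A_{i+1},x_{i+1},z_{i+1})$, increase $i$ by one, and go to step 3.
\STATE Otherwise reject it, and set
\[
v=\frac{x^+-y}{\|x^+-y\|},\quad t=1-\frac{A_0}{A_i},\quad e=\bar g(x_i,tv)-\nabla f(x_i),\quad \pi_l=\frac{a_l}{A_i-A_0}\quad(1\le l\le i),
\]
\[
\bar A=\sum_{l=1}^i\pi_lA_l,\qquad \bar x=\frac1{\bar A}\sum_{l=1}^i\pi_lA_lx_l,\qquad \bar z=\sum_{l=1}^i\pi_lz_l .
\]
Take $\big(\bar A,\ \bar x,\ \Pi_{\bB(K)}(\bar z-e/\|e\|^2)\big)$ as the current state and go to step 2.
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Subsection~\ref{sec:proof2}.

\begin{thm}\label{thm:det}
Let Assumption~\ref{ass} hold with $\omega(t)=Mt$, so that $K=\max\{1,MR/L\}$. Then Algorithm~\ref{alg:det} is well defined and outputs an $\eps$-gap solution of \eqref{prob} after
$\cO(K^{1/5}R\sqrt{L/\eps}+K^4)$ oracle calls.
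\end{thm}

\subsection{Lower complexity bounds for deterministic methods}\label{sec:det2}

Both lower bounds hold already for $P=0$ and $x^0=0$, and both are proved in Subsection~\ref{sec:proof3}. The first shows that the factor $K^{1/5}$ in Theorem~\ref{thm:det} is necessary.

\begin{thm}\label{thm:low}
There are absolute constants $K_0,c>0$ with the following property. Let $L,M,R>0$ satisfy $K=MR/L\ge K_0$, and let $k\ge1$ and $n\ge3k+2$. For every deterministic method making $k$ oracle calls, there is a convex $C^\infty$ function $f:\rr^n\to\rr$ with $M$-Lipschitz Hessian and a minimizer $x^*$ such that $\|x^*\|\le R$, $\|\nabla^2f(x^*)\|\le L$, and the output $x$ of the method satisfies
\[
f(x)-f(x^*)\ge c\,\min\{K^{2/5},k\}\,\frac{LR^2}{k^2}.
\]
\end{thm}

\begin{rem}
(i) For $K\ge K_0$ and $\eps\le LR^2/K^8$, Theorems~\ref{thm:det} and~\ref{thm:low} show that the dimension-free deterministic complexity is
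\[
\Theta\Big(R\sqrt{L^{3/5}(MR)^{2/5}/\eps}\Big).
\]
The hard functions have dimension proportional to this quantity. In such dimensions the second term of \eqref{rand-bound} is negligible as $\eps\to0$, so randomization saves a factor of order $K^{1/5}$.

(ii) For $\eps=LR^2/K^4$ and suitable $n=\Theta(K^{11/5})$, deterministic methods need $\Omega(K^{11/5})$ calls. Algorithm~\ref{alg:rand} with $p=1/K$ needs $\cO(K^2\log^2K)$.
\end{rem}

The second lower bound separates the two kinds of methods on a fixed class of functions.

\begin{thm}\label{thm:holder}
There is an absolute constant $c>0$ with the following property. Let $\nu\in(0,1]$, $M,R>0$, $k\ge1$ and $n\ge3k+2$. For every deterministic method making $k$ oracle calls, there is a convex $C^\infty$ function $f:\rr^n\to\rr$ with $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$ for all $x,y$ and a minimizer $x^*$ such that $\|x^*\|\le R$, $\nabla^2f(x^*)=0$, and the output $x$ of the method satisfies
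\[
f(x)-f(x^*)\ge c\,MR^{2+\nu}\,k^{-2-\frac{3\nu^2}{4\nu+2}} .
\]
\end{thm}

\begin{rem}
On the same class, and in dimension polynomial in $k$, Corollary~\ref{cor} gives the error $MR^{2+\nu}k^{-2-\nu/2}$ up to logarithmic factors. Since
\[
\frac\nu2-\frac{3\nu^2}{4\nu+2}=\frac{\nu(1-\nu)}{4\nu+2},
\]
the randomized rate is polynomially faster than every deterministic rate for each $\nu\in(0,1)$.
\end{rem}

\section{Proof of the main results}\label{sec:proof}

Subsections~\ref{sec:proof1} and~\ref{sec:proof2} use the normalization \eqref{normal}. There we write $\tf=D_f(\cdot,x^*)$. This function is convex and nonnegative, and it has the same Hessian as $f$. Because $-\nabla f(x^*)\in\partial P(x^*)$,
\begin{equation}\label{tf}
0\le\tf(x)\le F(x)-F^*\qquad\forall x\in\dom(P).
\end{equation}
For $x,x+w\in\bB(3K)$ and $s=\|w\|$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{aligned}
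\|\nabla f(x+w)-\nabla f(x)-\nabla^2f(x)w\|&\le s\,\omega(s),\\
\big|D_f(x+w,x)-\tfrac12\langle w,\nabla^2f(x)w\rangle\big|&\le \tfrac12s^2\omega(s).
\end{aligned}
\end{equation}
The \emph{potential} of a state is
\[
\Phi(A,x,z)=A(F(x)-F^*)+\tfrac12\|z-x^*\|^2 .
\]
It is nonnegative, and $\Phi(0,0,0)\le K^2/2$.

\subsection{Proof of the main results in Section \ref{sec:rand}}\label{sec:proof1}

We need four lemmas. The first is the standard estimate for an APG step \cite{AT06,Tse08}.

\begin{lemma}\label{lem:apg}
The step \eqref{apg} satisfies
\[
\Phi(A^+,x^+,z^+)\le\Phi(A,x,z)+A^+D_f(x^+,y)-\tfrac12\|z^+-z\|^2 .
\]
If $\|\nabla^2f\|\le\Lambda$ on the segment $[y,x^+]$, then $A^+D_f(x^+,y)\le\frac12a\theta\Lambda\|z^+-z\|^2$.
\end{lemma}

\begin{proof}
The function $\ell=f(y)+\langle\nabla f(y),\cdot-y\rangle+P$ is convex and lies below $F$. Hence
\[
A^+F(x^+)=A^+D_f(x^+,y)+A^+\ell(x^+)\le A^+D_f(x^+,y)+AF(x)+a\ell(z^+).
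\]
Since $z^+$ minimizes the $1$-strongly convex function $a\ell+\frac12\|\cdot-z\|^2$,
\[
a\ell(z^+)+\tfrac12\|z^+-z\|^2+\tfrac12\|z^+-x^*\|^2\le aF^*+\tfrac12\|z-x^*\|^2 .
\]
Adding the two inequalities proves the first claim. The second follows from $x^+-y=\theta(z^+-z)$ and $A^+\theta=a$.
\end{proof}

The next lemma turns large curvature at a point $y$ into information about the position of $x^*$.

\begin{lemma}\label{lem:pair}
Let $y\in\bB(K)$, $\|v\|=1$ and $s\in(0,1]$, and put $\bar g=\bar g(y,sv)$ and $d=d(y,sv)$. Then
\begin{align}
&\|\bar g-\nabla f(y)\|\le s\,\omega(s),\qquad \|d\|\ge s\|\nabla^2f(y)v\|-s\,\omega(s),\label{p1}\\
&f(x)\ge f(y)+\langle\bar g,x-y\rangle-s\|d\|\qquad\forall x,\label{p2}\\
&f(x^*)\ge f(y)+\langle\bar g,x^*-y\rangle+(2-s)\|d\|-6.\label{p3}
\end{align}
\end{lemma}

\begin{proof}
The bounds \eqref{p1} follow from \eqref{taylor}. For any $x$ and $w$, convexity gives
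\[
f(x\pm w)\ge f(y\pm sv)+\langle\nabla f(y\pm sv),\,x-y\pm(w-sv)\rangle .
\]
Average over the two signs and use $f(y+sv)+f(y-sv)\ge2f(y)$. The result is
\begin{equation}\label{sym}
\tfrac12\big(f(x+w)+f(x-w)\big)\ge f(y)+\langle\bar g,x-y\rangle+\langle d,w-sv\rangle .
\end{equation}
The choice $w=0$ gives \eqref{p2}. Now take $x=x^*$, and take $w$ with $\|w\|=2$ and $\langle d,w\rangle=2\|d\|$. By \eqref{normal} and \eqref{taylor}, the left side of \eqref{sym} is at most $f(x^*)+2+2\omega(2)\le f(x^*)+6$. This gives \eqref{p3}.
\end{proof}

Before a call of Algorithm~\ref{alg:test} draws $v^0$, fix a unit eigenvector $u$ for the largest eigenvalue of $\nabla^2f(z)$. We say that the call is \emph{regular} if $|\langle v^0,u\rangle|\ge2^{-m}$. A coordinate of a uniform unit vector in $\rr^n$ lies in $(-\tau,\tau)$ with probability at most $\tau\sqrt n$. Thus, conditionally on the past, a call fails to be regular with probability at most $2^{-m}\sqrt n$.

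\begin{lemma}\label{lem:test}
A regular call of Algorithm~\ref{alg:test} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\le18$, then $\|\nabla^2f(z^+)\|\le38$.
\item $\|z^+-x^*\|\le\|z-x^*\|$.
\item If $\lambda>18$ or $F(z^+)\ge F^*+1$, then $\|z^+-x^*\|^2\le\|z-x^*\|^2-1/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=\nabla^2f(z)$. By \eqref{taylor}, $\|w^i-Hv^i\|\le2^{-m}$. We claim that $\|H\|\le2\lambda+1$. Suppose not, and let $\alpha_i=|\langle v^i,u\rangle|$. Whenever $\alpha_i\ge2^{-m}$, we have
\[
|\langle w^i,u\rangle|\ge(\|H\|-1)\alpha_i>2\lambda\alpha_i\ge2\|w^i\|\alpha_i ,
\]
so $w^i\ne0$ and $\alpha_{i+1}>2\alpha_i$. Regularity then gives $\alpha_m>1$, which is impossible. The claim follows. Since $\Delta\coloneqq\|z^+-z\|\le1$, we obtain $\|\nabla^2f\|\le2\lambda+2=h/2$ on $[z,z^+]$. This proves (i), and it also gives $D_f(z^+,z)\le h\Delta^2/4$.

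Put $\gamma=\lambda/2$ if $\lambda>18$, and $\gamma=0$ otherwise. We next show that
\begin{equation}\label{cut}
\langle g,z^+-x^*\rangle\ge f(z)+\langle\nabla f(z),z^+-z\rangle-f(x^*)+\gamma .
\end{equation}
For $\lambda\le18$ this is convexity. For $\lambda>18$, apply Lemma~\ref{lem:pair} with $y=z$ and $s=1$. We have $\|Hv\|\ge\lambda-1$, so $\|d\|\ge\lambda-2$, and \eqref{p3} gives $\langle g,z-x^*\rangle\ge f(z)-f(x^*)+\lambda-8$. Also $\langle g-\nabla f(z),z^+-z\rangle\ge-1$ by \eqref{p1}. As $\lambda-9\ge\lambda/2$, \eqref{cut} follows.

By the optimality condition for $z^+$, there is $h'\ge h$ with $h'(z-z^+)-g\in\partial P(z^+)$, where $h'=h$ if $\Delta<1$. Together with \eqref{cut}, this yields
\[
h'\langle z-z^+,z^+-x^*\rangle\ge\langle g,z^+-x^*\rangle+P(z^+)-P(x^*)\ge F(z^+)-F^*+\gamma-h\Delta^2/4 .
\]
Therefore
\[
\|z-x^*\|^2-\|z^+-x^*\|^2=\Delta^2+2\langle z-z^+,z^+-x^*\rangle\ge\frac{\Delta^2}2+\frac2{h'}\big(F(z^+)-F^*+\gamma\big),
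\]
which proves (ii). If $\Delta=1$, the right side is at least $1/2$. If $\Delta<1$ and $\lambda>18$, it is at least $\lambda/(4\lambda+4)>1/5$. If $\Delta<1$, $\lambda\le18$ and $F(z^+)\ge F^*+1$, it is at least $2/76$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:hull}
Let $\cC=\conv\{z\in\dom(P):\ \|\nabla^2f(z)\|\le38,\ F(z)\le F^*+2\}$. Then
\[
\|\nabla^2f(x)\|\le44+\max\{1,\dist(x,\cC)\}\qquad\forall x\in\bB(K).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$. The function $\psi(y)=\frac12(\tf(y+v)+\tf(y-v))$ is convex, and \eqref{taylor} gives
\[
\big|\psi(y)-\tf(y)-\tfrac12\langle v,\nabla^2f(y)v\rangle\big|\le\tfrac12\qquad\forall y\in\bB(K).
\]
By \eqref{tf}, $\psi\le2+19+\frac12$ at the points that generate $\cC$, and hence on all of $\cC$. Since $\tf\ge0$, it follows that $\langle v,\nabla^2f(y)v\rangle\le44$ for $y\in\cC$. The bound $\omega(t)\le\max\{1,t\}$ finishes the proof.
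\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rand}}]
Each call of Algorithm~\ref{alg:test} uses at most $m+4$ oracle calls. The total is therefore at most $N+(m+4)J=\cO(N+K^2m^2)$. Moreover, $m=\cO(\log(2nK/p)+\log(N/K^2))$ and $K^2\log^2(N/K^2)=\cO(N)$. Since $N=\cO(K^2+K/\sqrt\eps)$, this proves \eqref{rand-bound}.

At most $J$ calls of Algorithm~\ref{alg:test} are made, so all are regular with probability at least $1-J2^{-m}\sqrt n\ge1-p$. We work on this event.

First, $\widehat F<F^*+1$. Otherwise, by Lemma~\ref{lem:test}(iii), step 1 would reduce the squared distance to $x^*$ by more than $K^2$. By Lemma~\ref{lem:test}(i), every point $\hat z$ therefore lies in $\cC$. By Lemma~\ref{lem:test}(ii), no call in step 5 increases $\Phi$. Since $\widehat F\ge F^*$, Lemma~\ref{lem:test}(iii) shows that each call that fails the exit condition of step 5 decreases $\Phi$ by at least $1/80$.

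Let $z_k$ and $z_k^+$ be the values of $z$ just before and after the $k$th APG step, and let $\Delta_k=\|z_k^+-z_k\|$. In this step, $A^+$ and $\theta$ equal
\[
A_k=\frac{k(k+1)(k+2)}{900N}\qquad\text{and}\qquad\theta_k=\frac3{k+2}.
\]
We prove by induction that the $k$th APG step decreases $\Phi$ by at least $\Delta_k^2/4$. If this holds for the earlier steps, then $\sum_{i<k}\Delta_i^2\le2K^2$. Also $\Delta_k\le2K$, so $\sum_{i\le k}\Delta_i^2\le6K^2$. Every point $\xi$ of the segment $[y,x^+]$ of the $k$th step has the form
\[
\xi=\sum_{i<k}\frac{a_i}{A_k}z_i^++\frac{a_k}{A_k}\zeta,\qquad \zeta\in[z_k,z_k^+].
\]
Steps 4 and 5 ensure that $\dist(z_i,\cC)\le1$ for all $i\le k$. The weights increase, so $\sum_{i\le k}(a_i/A_k)^2\le\theta_k$. By convexity of the distance function and the Cauchy--Schwarz inequality,
\[
\dist(\xi,\cC)\le1+\sum_{i\le k}\frac{a_i}{A_k}\Delta_i\le1+K\sqrt{6\theta_k}\le1+K\sqrt{18/k}.
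\]
Lemma~\ref{lem:hull} now bounds the Hessian on the segment by $\Lambda=45+K\sqrt{18/k}$. Since $k\le N$ and $K^2\le N$,
\[
a_k\theta_k\Lambda\le\frac k{100N}\Big(45+K\sqrt{18/k}\Big)\le\frac{45+\sqrt{18}}{100}<\frac12 .
\]
Lemma~\ref{lem:apg} completes the induction. In particular, $\sum_k\Delta_k^2\le2K^2$ throughout the run.

We next check that the limit $J$ never stops the algorithm. Between consecutive executions of step 5, the APG steps move $z$ by more than $1$. Hence step 5 is entered at most $1+\sum_k\Delta_k\le1+K\sqrt{2N}$ times. In each execution, all calls but the last fail the exit condition, and there are at most $40K^2$ such calls in total. Including step 1, the number of calls made or about to be made is thus always at most $80K^2+2+K\sqrt{2N}\le J$.

All $N$ APG steps are therefore performed, and the output satisfies
\[
F(x)-F^*\le\frac{K^2}{2A_N}\le\frac{450K^2}{N^2}\le\eps.\qedhere
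\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
In the original units, let $L_j=2^jMR^\nu Q^{-\nu/(4+\nu)}$. Make one run with $L=L_j$ for each $j=0,1,\dots$, and keep the best output. If $L_j\le MR^\nu$, use Algorithm~\ref{alg:rand}, for which $K=2^{-j/\nu}Q^{1/(4+\nu)}$. If $L_j>MR^\nu$, then $K=1$, and we take $\cO(R\sqrt{L_j/\eps})$ plain APG steps with normalized weights $a_i=i/6$. When $L_j\ge\|\nabla^2f(x^*)\|$, these steps suffice by Lemma~\ref{lem:apg}, because the normalized Hessian is at most $3$ on $\bB(1)$.

The cost bound for a run holds whether or not its guess is correct. The first run with $L_j\ge\|\nabla^2f(x^*)\|$ succeeds with probability at least $1-p$, and it has $L_j\le\max\{L_0,2\|\nabla^2f(x^*)\|\}$. Both terms of the cost are dominated by geometric series in $j$, and $R\sqrt{L_0/\eps}=Q^{2/(4+\nu)}$. Summing up to this run gives the bound.
\end{proof}

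\subsection{Proof of the main results in Subsection \ref{sec:det1}}\label{sec:proof2}

Here $\omega(t)\le t$, so $\|\nabla^2f\|\le2K+2\le4K$ on $\bB(K+1)$. Call a state \emph{admissible} if $A\ge K^7$ and $\Phi\le K^2/2$. The point $x$ of an admissible state satisfies $F(x)-F^*\le K^{-5}$.

\begin{lemma}\label{lem:breg}
If $F(x)-F^*\le K^{-5}$ and $F(w)-F^*\le K^{-5}$, then $D_f(w,x)\le7/K$.
\end{lemma}

\begin{proof}
Move from $x$ a distance $K^{-3}$ in the direction of $-\nabla\tf(x)$, if this vector is nonzero. By \eqref{tf} and $\tf\ge0$,
\[
0\le K^{-5}-K^{-3}\|\nabla\tf(x)\|+2K\cdot K^{-6},
\]
so $\|\nabla\tf(x)\|\le3K^{-2}$. Hence $D_f(w,x)=\tf(w)-\tf(x)-\langle\nabla\tf(x),w-x\rangle\le K^{-5}+6/K\le7/K$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Suppose that an epoch of Algorithm~\ref{alg:det} starts from an admissible state and reaches step 5. Then $i\ge1$ and $e\ne0$. The new state is admissible, its potential is at most $\Phi(A_0,x_0,z_0)-t^{-4}/2$, and $\bar A\ge A_0+(A_i-A_0)/2$.
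\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apg}, accepted steps do not increase $\Phi$, so all states of the epoch are admissible. Let $h=A^+/a_{i+1}^2$ for the rejected step. Rejection means that $D_f(x^+,y)>\frac h2\|x^+-y\|^2$. Hence $x^+\ne y$, and $\langle v,\nabla^2f(\xi)v\rangle>h$ for some $\xi\in[y,x^+]$. In particular $h<4K$. This excludes $i=0$, for which $h\ge48^2K^7$. Since $A_i-A_0=i(i+1)/96$,
\begin{equation}\label{th}
th\ge\frac{i(i+1)}{96A_i}\cdot\frac{48^2A_i}{(i+1)^2}=\frac{24i}{i+1}\ge12 .
\end{equation}
As $t\le1$, we have $h\ge12$ and $\theta^2=1/(hA^+)\le1/(12K^7)$. Thus $\|\xi-x_i\|\le2K\theta\le1$, which gives $\|\nabla^2f(x_i)v\|\ge h-1$. With $d=d(x_i,tv)$, it follows from \eqref{p1} and \eqref{th} that
\[
\|e\|\le t^2,\qquad \|d\|\ge t(h-1)-t^2\ge10 .
\]
Apply \eqref{p2} at $x_0$ and \eqref{p3}, both with $y=x_i$ and $s=t$. In view of Lemma~\ref{lem:breg}, they give
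\[
\langle e,x_i-x_0\rangle\ge-t\|d\|-7/K,\qquad \langle e,x_i-x^*\rangle\ge(2-t)\|d\|-6-7/K .
\]
By \eqref{apg}, $x_i=(1-t)x_0+t\bar z$, that is, $\bar z-x_i=\frac{1-t}t(x_i-x_0)$. Moreover $Kt>th/4\ge3$. Consequently,
\[
\langle e,\bar z-x^*\rangle\ge\|d\|-6-\frac7{Kt}\ge4-\frac73>1 .
\]
So $e\ne0$, and
\[
\big\|\bar z-e/\|e\|^2-x^*\big\|^2\le\|\bar z-x^*\|^2-\|e\|^{-2}\le\|\bar z-x^*\|^2-t^{-4}.
\]
Projection onto $\bB(K)$ does not increase the distance to $x^*$. By convexity,
\[
\Phi(\bar A,\bar x,\bar z)\le\sum_{l=1}^i\pi_l\Phi(A_l,x_l,z_l)\le\Phi(A_0,x_0,z_0).
\]
This proves the claim about the potential. Finally,
\[
(A_i-A_0)(\bar A-A_0)=\sum_{1\le j\le l\le i}a_ja_l\ge\tfrac12(A_i-A_0)^2 ,
\]
which gives the bound on $\bar A$ and hence admissibility.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:det}}]
The $i$th APG step in step 1 has $A^+=i(i+1)/(16K)$ and $a\theta\le1/(4K)$. By Lemma~\ref{lem:apg}, step 1 ends in an admissible state, at a cost of $\cO(K^4)$ calls. By Lemma~\ref{lem:epoch}, the algorithm is well defined and all later states are admissible. An output therefore has gap at most $K^2/(2A_i)\le\eps$.

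It remains to count the steps. Number the epochs that end with a rejection by $j=1,2,\dots$. Let $i_j$, $t_j$ and $A^{(j)}$ be the values of $i$, $t$ and $A_i$ at the rejection, and put $b_j=i_j(i_j+1)/96=t_jA^{(j)}$. Then $A^{(j)}<K^2/\eps$, and Lemma~\ref{lem:epoch} gives
\[
\sum_jt_j^{-4}\le K^2,\qquad \sum_{l\le j}b_l\le2A^{(j)} .
\]
In particular, there are finitely many such epochs. For $S>0$, let $I=\{j:S/2<A^{(j)}\le S\}$. Then $\sum_{j\in I}b_j\le2S$, and so $\sum_{j\in I}t_j\le4$. By H\"older's inequality,
\[
|I|\le\Big(\sum_{j\in I}t_j\Big)^{4/5}\Big(\sum_{j\in I}t_j^{-4}\Big)^{1/5}\le4K^{2/5}.
\]
The Cauchy--Schwarz inequality now gives
\[
\sum_{j\in I}i_j\le\sum_{j\in I}\sqrt{96b_j}\le\sqrt{192S|I|}\le28K^{1/5}\sqrt S .
\]
Summing over $S=2^{-l}K^2/\eps$, $l\ge0$, we obtain $\sum_ji_j=\cO(K^{6/5}/\sqrt\eps)$. Epoch $j$ uses $\cO(i_j)$ oracle calls. The last epoch stops after $\cO(1+K/\sqrt\eps)$ steps, since $A_i\ge i^2/96$. Returning to the original units completes the proof.
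\end{proof}

\subsection{Proof of the main results in Subsection \ref{sec:det2}}\label{sec:proof3}

The hard function is a chain of $B$ blocks. Each block is a chain of $q$ springs, with stiffness of order $1$ at the origin and of order $1/B$ at the solution. A method could hope to profit by softening the blocks it has already discovered. To prevent this, we add a small term that penalizes stretching a block from end to end. This term stays inactive until the last coordinate of the block has been found.

Let $\chi$ be the convolution of $|\cdot|$ with an even $C^\infty$ probability density supported in $\{1/4\le|t|\le1/2\}$. Then $\chi$ is even, convex, $1$-Lipschitz and $C^\infty$. It is constant on $[-1/4,1/4]$, and $\chi(t)\ge|t|$ with equality for $|t|\ge1/2$. Define
\[
\smax(\alpha,\beta)=\tfrac12\big(\alpha+\beta+\chi(\alpha-\beta)\big),\qquad \Psi(x)=\chi(\|x\|).
\]
The function $\smax$ is convex and nondecreasing in each argument. It is at least $\max\{\alpha,\beta\}$, with equality if $|\alpha-\beta|\ge1/2$. The function $\Psi$ is convex and $C^\infty$, and $\|\nabla^2\Psi(x)\|\le1/\|x\|$ for $\|x\|\ge1$. The derivatives of orders one to three of both functions are bounded by absolute constants. For $\Psi$ these bounds do not depend on the dimension, because a directional derivative at $x$ involves only the plane spanned by $x$ and the direction.

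Fix an integer $q\ge1$. For $\xi=(\xi_0,\dots,\xi_q)\in\rr^{q+1}$, let $\hat\xi$ be obtained from $\xi$ by dividing the first and last coordinates by $\sqrt q$. Set
\[
a=1+\xi_0,\qquad b=\xi_0-\xi_q,\qquad s=(\hat\xi_{i-1}-\hat\xi_i)_{i=1}^q .
\]
The linear map $\xi\mapsto s$ has norm at most $2$. Let $s^\perp$ be the projection of $s$ onto the vectors with zero sum. Since $\sum_is_i=b/\sqrt q$, we have $\|s\|^2=\|s^\perp\|^2+b^2/q^2$. The block function $G$ is defined by
\begin{equation}\label{block}
\eta=q^2\Big(\sqrt{a^2+b^2/q^2}-a\Big),\qquad r=a+q^{-2}\smax\Big(\eta,\frac b3-1\Big),\qquad G(\xi)=\Psi(r,s^\perp)-a .
\end{equation}

\begin{lemma}\label{lem:block}
The function $G$ is convex and $C^\infty$, and it has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $G(\xi)\ge q^{-2}\max\{0,\,b/3-1\}$.
\item The second and third derivatives of $G$ have norm at most $C$. If $a\ge1$, then $\|\nabla^2G(\xi)\|\le C(a^{-1}+q^{-2})$.
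\item If $s=0$ and $\xi_0\ge0$, then $G(\xi)=0$, $\nabla G(\xi)=0$ and $\|\nabla^2G(\xi)\|\le5/a$.
\item If $0\le i\le q$ and $\xi_j=0$ for all $j\ge i$, then $\partial_jG(\xi)=0$ for all $j>i$.
\end{enumerate}
\end{lemma}

\begin{proof}
As functions of $(a,b)$, both $\eta$ and $r$ are convex. They satisfy $\eta\ge0$ and $r\ge\sqrt{a^2+b^2/q^2}\ge0$. Since $\Psi$ is convex, and nondecreasing in its first coordinate where that coordinate is nonnegative, $G$ is convex. Property (i) follows from $G\ge r-a$.

Consider the open sets
\[
\mathcal U_1=\{\xi:\eta>b/3-1/2\},\qquad \mathcal U_2=\{\xi:a>b>1\}.
\]
On $\mathcal U_1$ the smoothed maximum in \eqref{block} equals $\eta$, so
\begin{equation}\label{simple}
G(\xi)=\Psi(a,s)-a\qquad\forall\xi\in\mathcal U_1 .
\end{equation}
We claim that
\begin{equation}\label{cover}
b\le1\ \text{ or }\ a\le b+1\qquad\Longrightarrow\qquad\xi\in\mathcal U_1 .
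\end{equation}
For $b\le1$ this follows from $\eta\ge0$. Suppose that $b>1$ and $a\le b+1$. Because $\eta$ is nonincreasing in $a$,
\[
\eta\ge\frac{b^2}{\sqrt{(b+1)^2+b^2/q^2}+b+1}\ge\frac{b^2}{3(b+1)}\ge\frac{b-1}3>\frac b3-\frac12 .
\]
This proves \eqref{cover}. In particular, $\mathcal U_1$ and $\mathcal U_2$ cover $\rr^{q+1}$.

On $\mathcal U_1$, formula \eqref{simple} shows that $G$ is smooth with bounded derivatives of orders two and three. The linear part of $\xi\mapsto(a,s)$ has squared norm at most $5$, so $\|\nabla^2G\|\le5/a$ there when $a\ge1$. On $\mathcal U_2$ we have
\[
\eta=a\,\zeta(b/a,1/q),\qquad\text{where}\quad\zeta(t,\tau)=\frac{t^2}{1+\sqrt{1+t^2\tau^2}} .
\]
Here $a>1$, the arguments of $\zeta$ lie in $[0,1]^2$, and $\zeta$ is smooth. The derivatives of $\eta$ of orders one to three are therefore bounded uniformly in $q$, and those of $r-a$ are at most $C/q^2$. As $r\ge a>1$, the chain rule gives smoothness and (ii) on $\mathcal U_2$.

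If $s=0$, then $b=0$, so \eqref{simple} holds near $\xi$. For $a\ge1$ this gives $G(\xi)=0$, which is the minimum value of $G$, and (iii) follows.

In (iv) we have $\xi_q=0$. Thus $a=b+1$, and \eqref{simple} again holds near $\xi$. For $j>i$, the derivative $\partial_jG$ is then a multiple of $\partial_j\|s\|^2$. The latter involves only $s_j$ and, if $j<q$, $s_{j+1}$. Both vanish.
\end{proof}

Now let $B\ge1$ be an integer, and put $T=Bq$, $U=12B$ and $\delta=B/q^2$. On $\rr^{T+1}$, with coordinates $x_0,\dots,x_T$, define
\begin{equation}\label{phi}
\phi(x)=\frac{(x_0-U)^2}{2U}+\sum_{l=0}^{B-1}G(x_{lq},x_{lq+1},\dots,x_{(l+1)q}).
\end{equation}
Following \cite{CDHS20}, we call a differentiable function $\psi$ on $\rr^{T+1}$ a \emph{zero-chain} if, for each $i\ge0$, the condition $x_j=0$ for all $j\ge i$ implies $\partial_j\psi(x)=0$ for all $j>i$.

\begin{lemma}\label{lem:chain}
The function $\phi$ is a nonnegative convex $C^\infty$ zero-chain with the following properties.
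\begin{enumerate}[label=(\roman*)]
\item Its second and third derivatives have norm at most an absolute constant $C_1\ge1$. If $x_{lq}\ge B$ for all $l$, then $\|\nabla^2\phi(x)\|\le C(B^{-1}+q^{-2})$.
\item There is a point $\hat x$ with $\phi(\hat x)=0$, $\|\hat x\|\le21B^{3/2}$ and $\|\nabla^2\phi(\hat x)\|\le1/B$.
\item If $\phi(x)\le\delta$, then $x_{lq}\ge4B$ for $l=0,\dots,B$. In particular, $x_T=0$ implies $\phi(x)>\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zero-chain property follows from Lemma~\ref{lem:block}(iv) and $\nabla G(0)=0$. Each coordinate occurs in at most two blocks, so (i) follows from Lemma~\ref{lem:block}(ii).

For (ii), let $\hat x_j=U$ if $q$ divides $j$, and $\hat x_j=U/\sqrt q$ otherwise. Then $s=0$ in every block. By Lemma~\ref{lem:block}(iii), $\phi(\hat x)=0$ and $\|\nabla^2\phi(\hat x)\|\le11/U\le1/B$. Also $\|\hat x\|^2\le3BU^2=432B^3$.

For (iii), apply Lemma~\ref{lem:block}(i) to the first $l$ blocks and discard the others. If $\phi(x)\le\delta$, then
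\[
B\ge q^2\phi(x)\ge\frac{(x_0-U)^2}{2U}+\frac{x_0-x_{lq}}3-l\ge\frac{5U}{18}-\frac{x_{lq}}3-B,
\]
where the last step minimizes over the occurrences of $x_0$ with $x_{lq}$ held fixed. Since $U=12B$, this gives $x_{lq}\ge4B$.
\end{proof}

The next lemma is the standard resisting oracle \cite{CDHS20,NY83}. We include its short proof.

\begin{lemma}\label{lem:resist}
Let $\psi$ be a zero-chain on $\rr^{T+1}$, and let $k\le T$ and $n\ge T+k+2$. For every deterministic method making $k$ oracle calls, there are orthonormal vectors $u^0,\dots,u^T\in\rr^n$ such that the output of the method on $x\mapsto\psi(\langle u^0,x\rangle,\dots,\langle u^T,x\rangle)$ is orthogonal to $u^T$.
\end{lemma}

\begin{proof}
Denote the queries by $y^0,\dots,y^{k-1}$ and the output by $y^k$. Once $y^i$ is announced, choose a unit vector $u^i$ orthogonal to $y^0,\dots,y^i$ and to $u^0,\dots,u^{i-1}$. For $i>k$, choose $u^i$ orthogonal to $y^0,\dots,y^k$ and to the earlier vectors $u^j$. The dimension allows these choices. We then have $\langle u^j,y^i\rangle=0$ for all $j\ge i$. By the zero-chain property, the value and gradient at $y^i$ are determined by $u^0,\dots,u^i$. Each query can therefore be answered consistently with all later choices.
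\end{proof}

In both remaining proofs we choose $B\le k$ and set
\begin{equation}\label{params}
q=\lceil k/B\rceil,\qquad\beta=\frac R{21B^{3/2}} .
\end{equation}
Then $k\le T\le2k$, so Lemma~\ref{lem:resist} applies for $n\ge3k+2$. Moreover,
\begin{equation}\label{gap}
\|\beta\hat x\|\le R,\qquad\beta^2\delta=\frac{R^2}{441T^2}\ge\frac{R^2}{1764k^2}.
\end{equation}
The embedding in Lemma~\ref{lem:resist} preserves convexity and all bounds on derivatives, and it maps a minimizer to a minimizer of the same norm.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
Let $K_0=21C_1$ and $B=\min\{k,\lfloor(K/K_0)^{2/5}\rfloor\}$, and put $\psi(x)=LB\beta^2\phi(x/\beta)$. By Lemma~\ref{lem:chain}, $\psi$ is a convex zero-chain, and its Hessian at the minimizer $\beta\hat x$ has norm at most $L$. Its Hessian is Lipschitz continuous with constant
\[
C_1LB/\beta=K_0LB^{5/2}/R\le KL/R=M .
\]
Let $f$ be the embedding of $\psi$ given by Lemma~\ref{lem:resist}. By Lemma~\ref{lem:chain}(iii) and \eqref{gap}, the output has gap at least $LB\beta^2\delta\ge LBR^2/(1764k^2)$. Since $B\ge c\min\{K^{2/5},k\}$, the theorem follows.
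\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:holder}}]
Let $B=\lceil k^{\nu/(2\nu+1)}\rceil$. Then $B\le k$ and $B^3/8\le k\le B^{2+1/\nu}$, so \eqref{params} gives
\begin{equation}\label{qB}
B^2/8\le q\le2B^{1+1/\nu}.
\end{equation}
We flatten $\phi$ near its minimum. The function $\vartheta(t)=\smax(t,1/2)$ is smooth, convex and nondecreasing. It equals $1/2$ for $t\le0$ and equals $t$ for $t\ge1$. Hence
\[
\tilde\phi=\delta\,\vartheta(\phi/\delta)
\]
is a convex $C^\infty$ zero-chain. It attains its minimum $\delta/2$ at $\hat x$, and $\nabla^2\tilde\phi(\hat x)=0$. If $x_T=0$, then $\tilde\phi(x)-\tilde\phi(\hat x)>\delta/2$.

We show that $\nabla^2\tilde\phi$ is $\nu$-H\"older with an absolute constant. A map that is bounded by $\alpha_0$ and $\alpha_1$-Lipschitz is $\nu$-H\"older with constant $(2\alpha_0)^{1-\nu}\alpha_1^\nu$. By Lemma~\ref{lem:chain}(i), this takes care of $\nabla^2\phi$. It remains to treat
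\[
E=\nabla^2\tilde\phi-\nabla^2\phi=\big(\vartheta'(\phi/\delta)-1\big)\nabla^2\phi+\delta^{-1}\vartheta''(\phi/\delta)\,\nabla\phi\nabla\phi^T,
\]
which vanishes where $\phi>\delta$.

Let $\phi(x)\le\delta$. By Lemma~\ref{lem:chain}(i),(iii) and \eqref{qB}, $\|\nabla^2\phi\|\le C/B$ on the ball of radius $B$ about $x$. Moving a distance $B/q$ against the gradient gives
\[
0\le\delta-\frac Bq\|\nabla\phi(x)\|+\frac CB\Big(\frac Bq\Big)^2,
\]
so $\|\nabla\phi(x)\|\le C/q$. Since $\delta=B/q^2$, we obtain $\|E(x)\|\le C/B$. The derivative of $E$ at $x$ has norm at most
\[
C\Big(1+\delta^{-1}\|\nabla\phi(x)\|\,\|\nabla^2\phi(x)\|+\delta^{-2}\|\nabla\phi(x)\|^3\Big)\le C\Big(1+\frac q{B^2}\Big)\le CB^{1/\nu-1},
\]
where the last inequality uses \eqref{qB}. Thus $E$ is $\nu$-H\"older with constant $CB^{-(1-\nu)}B^{1-\nu}=C$. Consequently $\nabla^2\tilde\phi$ is $\nu$-H\"older with an absolute constant $C_2$.

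Finally, put $\psi(x)=C_2^{-1}M\beta^{2+\nu}\tilde\phi(x/\beta)$. Its Hessian is $\nu$-H\"older with constant $M$ and vanishes at the minimizer $\beta\hat x$. Let $f$ be the embedding of $\psi$ given by Lemma~\ref{lem:resist}. By \eqref{params} and \eqref{gap}, the output has gap at least
\[
\frac{M\beta^{2+\nu}\delta}{2C_2}\ge c\,\frac{MR^{2+\nu}}{B^{3\nu/2}k^2}.
\]
The bound $B\le2k^{\nu/(2\nu+1)}$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For twice continuously differentiable objectives, the smoothness constant in the accelerated complexity bound can be localized to a single point, provided the method is randomized. For deterministic methods and Lipschitz Hessians, the best possible constant is of order $L^{3/5}(MR)^{2/5}$ when $MR/L$ is large.

Some questions remain. We do not claim that the additive terms in Theorems~\ref{thm:rand} and~\ref{thm:det} are optimal. For H\"older continuous Hessians we have separated the randomized and deterministic exponents without determining either one. Unlike the methods of \cite{LM23}, ours require the radius $R$ and the modulus $\omega$, and they target the objective gap. It is open whether the curvature at a solution also governs the cost of finding $\eps$-residual and $\eps$-KKT solutions. The usual reduction by regularization does not settle this, because it moves the minimizer to a point where the curvature may be much larger.

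\end{document}
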